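# Depth-induced structural error and the limits of over-parameterization in deep learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Gong and Li bound the risk of a network above and below by gradient norms. The gap between their bounds is governed by $D$, the logarithmic condition number of the structural matrix, which they propose to reduce by adding parameters. We ask how small $D$ can be for a model of given depth when the architecture is arbitrary. We prove that every polynomial model of degree $d$ in $P$ parameters, with $m\ge3$ outputs, satisfies $\sup D\ge 2\log\big(dm/(530P^{1.77})\big)$. For homogeneous analytic models, a bound of this form holds around every parameter vector. With power activations, bounded structural error therefore costs exponentially many parameters in the number of layers. With two outputs there is no obstruction. Where the output does not vanish, we determine the optimal $D$ up to an absolute additive constant. The proofs use twisted signatures and the homology of loop spaces.

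## 1. Introduction

Many explanations of gradient-based training rest on the conditioning of the network Jacobian (Jacot et al., 2018; Liu et al., 2022). Qi, Gong and Li (2024) isolate a per-sample version of this idea. If $J$ is the Jacobian of the output in the parameters, their *structural matrix* is $A=JJ^\top$. For the squared loss $\ell$, the estimate behind their Theorem 1 is
$$\frac{|\nabla_\theta\ell|^2}{2\lambda_{\max}(A)}\le \ell\le\frac{|\nabla_\theta\ell|^2}{2\lambda_{\min}(A)}.$$
The two sides differ by the factor $e^D$, where $D=\log(\lambda_{\max}/\lambda_{\min})$ is the scale-invariant part of their *structural error*. Their Theorem 4 asserts that $D$ becomes small as the parameter count grows, under an independence hypothesis on the gradients. Their experiments increase that count by adding layers.

Adding layers also raises the degree of the model as a function of its parameters. This suggests a question:

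> For a model of degree $d$ with $m$ outputs, how many parameters does the best possible architecture need to keep $D$ bounded on a region of parameter space?

With two outputs, two parameters suffice, since $z\mapsto z^d$ has $D\equiv0$. We show that a third output changes the answer.

**Contributions.**

- We prove a lower bound on $D$ for every homogeneous analytic model with $m\ge3$, on every cone of parameters (Theorem 1). Its dependence on the degree is optimal.
- We extend the bound to all polynomial models, including those with biases and skip connections (Corollary 1).
- On a cone of angle $\rho\le1$ where the output does not vanish, we show that the least achievable $\sup D$ is $2\log\max(1,\rho dm/P)+O(1)$ (Theorems 3 and 4).

Theorem 1 and its corollary follow from a topological obstruction, Proposition 2. Theorems 3 and 4 are proved separately.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 compares them with explicit models, and Section 6 lists what remains open. Appendix A states the cited tools. Appendix B contains the proofs.

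## 2. Related Work

### 2.1 Depth and Conditioning

Agarwal et al. (2021) show that depth can improve the conditioning of infinite-width kernels at random initialization. Homogeneous and polynomial networks are standard models of finite networks (Lyu & Li, 2020; Kileel et al., 2019). Our bounds assume no particular architecture and no distribution on the weights.

### 2.2 Conformal and Quasiconformal Maps

Maps with $D\equiv0$ are called horizontally weakly conformal. The closest earlier result is due to Ababou, Baird and Brossard (1999). They prove that a polynomial map $\mathbb R^P\to\mathbb R^m$ of this kind is harmonic, and that for $m\ge3$ its degree is at most $(P-2)/(m-2)$. Harmonicity is lost once $D$ is merely bounded.

Maps with bounded $D$ are quasiconformal in the sense of Gromov (see Zorich, 2021). For $P=m\ge3$, a degree bound follows from classical theory: nonconstant smooth quasiregular maps of $\mathbb R^m$ are homeomorphisms with controlled growth (Rickman, 1993). We know of no earlier degree bound for $P>m$ under an arbitrary bound on $D$.

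González-Álvaro and Guijarro (2016) bound the fiber dimension of a Riemannian submersion from a positively curved manifold using the conjugate radius of the base. Theorem 3 is a related estimate for maps that need not be Riemannian submersions.

### 2.3 Signatures and Bands

We borrow three ideas from topology. Gromov (1996), adapting Novikov's torus trick, places products of surfaces in Euclidean space and uses their twisted signatures. Our recursive band is modeled on his torical bands (Gromov, 2018, §3). Signatures of double branched covers are a standard tool of knot theory. The step we add is to show that a well-conditioned model of high degree produces a branched cover whose signature is impossible.

## 3. Preliminary

### 3.1 Notations

- $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.
- For a map $f$ with Jacobian $J_f$, $\sigma_{\min}$ and $\sigma_{\max}$ are the square roots of the extreme eigenvalues of $J_fJ_f^\top$.
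- For a unit vector $\theta_0$, the cone $\mathcal C(\theta_0,\rho)$ consists of the nonzero vectors at angle less than $\rho$ from $\theta_0$.
- $\tau=\tfrac12+\log_34<1.77$.

### 3.2 Basic Setting

**Model.** Fix an input and view the output as a map $f:\mathbb R^P\to\mathbb R^m$ of the parameters. Unless stated otherwise, $P\ge m\ge3$. One may also stack the outputs of several inputs, in which case $A$ is the empirical tangent kernel.

**Homogeneity.** A *homogeneous model of degree $d\ge1$* is real analytic on $\mathbb R^P\setminus\{0\}$, is not identically zero, and satisfies $f(t\theta)=t^df(\theta)$ for $t>0$. Euler's identity gives
$$J_f(\theta)\theta=d\,f(\theta),\qquad d\,|f(\theta)|\le|\theta|\,\sigma_{\max}.\tag{1}$$

**Structural error.** Qi et al. use a weighted sum of $D$, $-\log\lambda_{\min}$ and $-\log\lambda_{\max}$. Rescaling the output shifts the last two terms at will, so we study $D$. We set $D=0$ where $A=0$, and $D=\infty$ where $A$ is singular but nonzero. Then $D\le2\log K$ means
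$$\sigma_{\max}\le K\sigma_{\min}.\tag{2}$$

## 4. Structural Error of Deep Models

### 4.1 A Bound for Every Architecture

**Theorem 1.** *Let $f$ be a homogeneous model of degree $d$. For every unit vector $\theta_0$ and every $0<\rho\le1$,*
$$\sup_{\mathcal C(\theta_0,\rho)}D\ \ge\ 2\log\frac{\rho\,d\,m}{530\,P^{\tau}}.$$

The proof is in Appendix B.4. The direction $\theta_0$ is arbitrary, so it may be that of an initialization or of a trained network.

By (1) and (2), a well-conditioned model of high degree has all its singular values large compared with $|f|$. The complex exponential $e^{\lambda z}$ behaves this way for large $\lambda$. The next result rules out an analogue with three outputs.

**Proposition 2.** *Let $N=3^j$ with $j\ge1$, and let $Q=[-1,1]^N$. Let $F$ be a real analytic map from a neighborhood of $Q$ to $\mathbb R^3$, not identically zero on $Q$. Suppose that on $Q$ it satisfies (2) for some finite $K$, and that $|F|\le\eta\,\sigma_{\min}$. Then $2\pi\,4^j\eta\ge1$.*

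The proof, in Appendix B.3, uses the double cover branched along $\{F_1=F_2=0\}$. Rotations about the third output axis lift to short loops in parameter space. The third output also makes these loops contractible, because they can be slid to a pole. This forces the cover to preserve a certain nonzero signature, while the index theorem says that it doubles it.

### 4.2 Biases and Skip Connections

**Corollary 1.** *Every polynomial map $f:\mathbb R^P\to\mathbb R^m$ of degree $d\ge1$ satisfies*
$$\sup_{\mathbb R^P}D\ge2\log\frac{dm}{530P^\tau}.$$
*If $f$ is analytic near $\theta_*$ and $f-f(\theta_*)$ vanishes there to order exactly $d$, the same lower bound holds on every neighborhood of $\theta_*$.*

A network with $L$ layers and activation $u\mapsto u^r$, for an integer $r\ge2$, has degree $1+r+\dots+r^{L-1}$ at a nonzero input. Biases and skip connections leave this degree unchanged. Every polynomial architecture of that degree has
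$$\sup D\ge2(L-1)\log r-2\tau\log P-O(1).$$
Keeping $D$ bounded thus requires $P$ to grow exponentially in $L$.

This is a statement about the worst parameter in a region. It does not contradict a probabilistic estimate at a single parameter, but it limits how uniformly such an estimate can hold.

### 4.3 Parameter Number

When the output has no zeros, the dependence on $P$ can be determined as well.

**Theorem 3.** *Let $f$ be a homogeneous model of degree $d$ with no zero in $\mathcal C(\theta_0,\rho)$, where $0<\rho\le\pi$. Put $\nu=\lfloor(P-2)/(m-2)\rfloor$. Then*
$$\sup_{\mathcal C(\theta_0,\rho)}D\ \ge\ 2\log\frac{\rho d}{\pi\nu}\ \ge\ 2\log\frac{\rho dm}{3\pi P}.$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. For all $P\ge m\ge3$, $d\ge1$, $0<\rho\le1$ and unit $\theta_0$, some homogeneous model of degree $d$ with $|f(\theta)|=|\theta|^d$ satisfies*
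$$\sup_{\mathcal C(\theta_0,\rho)}D\ \le\ 2\log\max\Big(1,\frac{\rho dm}{P}\Big)+C.$$

The proofs are in Appendices B.5 and B.6. Together they show that, without zeros, bounded structural error takes order $m\max(1,\rho d)$ parameters, and that this many suffice.

Theorems 1 and 4 also cover models with zeros. For fixed $\rho$ and $P=d^{o(1)}$, the optimal $\sup D$ over all homogeneous models is $(2+o(1))\log d$.

## 5. Validation on Explicit Models

The following values are exact.

| Model | $(P,m)$ | $\sup D$ |
|---|---|---|
| $z^d$ | $(2,2)$ | $0$ |
| Quaternion product $q_1\cdots q_d$ | $(4d,4)$ | $0$ |
| $\lvert\theta\rvert^{d-1}(\theta_1,\dots,\theta_m)$ | any | $2\log d$ |
| $\lvert\theta\rvert^{d-2}\,\mathrm{Hopf}(\theta)$, $d\ge2$ | $(4,3),(8,5),(16,9)$ | $2\log(d/2)$ |

The first row shows that $m\ge3$ is necessary. In the second row,
$$A=\Big(\sum_i\prod_{l\ne i}|q_l|^2\Big)I,\tag{3}$$
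so the exponent of $P$ in Corollary 1 cannot be less than $1$.

On the unit sphere, the singular values in the third row lie in $[1,d]$, and both extremes occur at $e_1$. For odd $d$ this model is polynomial, so the term $2\log d$ in Corollary 1 is optimal.

In the fourth row the singular values on the unit sphere are $d$ and $2$. This row, and the third row with $P=m$, attain the first bound of Theorem 3 at $\rho=\pi$.

## 6. Conclusion

With at least three outputs, degree alone forces structural error, and parameters offset it only logarithmically. For analytic homogeneous models with $P=d^{o(1)}$, the optimum is $(2+o(1))\log d$.

Two cases remain unresolved. When the output has zeros, we only locate the best exponent of $P$ between $1$ and $\tau$. Our theorems also do not cover ReLU networks, which are not analytic.

## Appendix A. Mathematical Background

Cohomology has real coefficients. A *homology $n$-manifold* is a polyhedron whose local cohomology at every point is that of $\mathbb R^n$. Oriented homology manifolds satisfy Poincaré–Lefschetz duality with local coefficients. We also use Whitney stratifications and triangulations of real analytic sets, Thom's first isotopy lemma, and the following four results.

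**Fact 1** (Łojasiewicz, 1965). Let $\psi\ge0$ be real analytic near a compact set $Q$. There are $c>0$ and $\alpha\in(0,1)$ such that $|\nabla\psi|\ge c\psi^\alpha$ at all points of $Q$ where $\psi$ is sufficiently small.

**Fact 2** (twisted signature formula). Let $W$ be a compact oriented homology $2k$-manifold, Whitney stratified with no strata of codimension one. Let $E$ be a flat real bundle on $W$ with a parallel nondegenerate $(-1)^k$-symmetric form. Split $E\otimes\mathbb C=E_+\oplus E_-$ into positive and negative subbundles for the associated Hermitian form. Then the cup product form on $H^k(W;E)$ has signature
$$\operatorname{sig}(W;E)=\pm\Big\langle\sum_i2^i\operatorname{ch}_i(E_+-E_-),\,L_*(W)\Big\rangle.$$
The sign depends only on $k$ and on conventions. The top component of the homology $L$-class $L_*(W)$ is $[W]$.

For manifolds this formula is due to Atiyah, Lusztig and Meyer. Banagl, Cappell and Shaneson (2003) prove it for normal Witt spaces, which include these $W$.

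**Fact 3** (Bott & Samelson, 1953). For $m\ge3$, the Pontryagin ring $H_*(\Omega S^{m-1};\mathbb Z)$ is $\mathbb Z[t]$, with $t$ of degree $m-2$. The class $t$ is represented by the family of meridians, each closed up by one fixed meridian.

**Fact 4** (Candès & Plan, 2011, Theorem 2.3). There is an absolute integer $C_0$ such that, for every $m$, some linear map $\mathcal A:\mathbb R^{m\times m}\to\mathbb R^{C_0m}$ satisfies $\frac12\|Y\|_F^2\le|\mathcal AY|^2\le\frac32\|Y\|_F^2$ for all $Y$ of rank at most two.

## Appendix B. Proofs

Throughout, $\Sigma$ is the closed oriented surface of genus five.

### B.1 A Wide Band in the Cube

**Lemma 1.** *Let $N=3^j=2k+1$ and $Q=[-1,1]^N$. There is a $4^j$-Lipschitz function $T:Q\to[-1,1]$ such that $X=\{|T|<1\}$ lies in the interior of $Q$ and admits a homeomorphism $(p,T):X\to\Sigma^k\times(-1,1)$.*

*Proof.* We obtain the Lipschitz bound in the sup norm, which implies it in the Euclidean norm.

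For $x\in[-1,1]^3$, let $\delta(x)$ be the sup-norm distance to the twelve edges of $[-\frac12,\frac12]^3$. Explicitly,
$$\delta(x)=\max\big(\max_i|x_i|-\tfrac12,\ \tfrac12-\operatorname{median}_i|x_i|\big).$$
Thus $0\le\delta\le\frac12$, and $\delta=\frac12$ on the boundary of the cube.

For $0<r<\frac12$, the level $\{\delta=r\}$ bounds a thickening of the edge graph. It is a surface of genus $12-8+1=5$. Consider the odd piecewise linear homeomorphism of $[-1,1]$ with breakpoints $\pm\frac14,\pm\frac34$ that sends $\frac12\pm\frac14$ to $\frac12\pm r$. Applied to each coordinate, it identifies $\{\delta=\frac14\}$ with $\{\delta=r\}$, continuously in $r$. So $T_1=4\delta-1$ settles the case $j=1$. Call its band $X_1$.

Now set
$$T_{j+1}(x,y,z)=T_1\big(T_j(x),T_j(y),T_j(z)\big).$$
This function is $4^{j+1}$-Lipschitz. Its band lies in $X_j^3\cong\Sigma^{3k}\times(-1,1)^3$, where it corresponds to $\Sigma^{3k}\times X_1\cong\Sigma^{3k+1}\times(-1,1)$. ∎

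### B.2 A Signature That Measures Degree

**Lemma 2.** *There are a flat bundle $E$ on $\Sigma^k$, with a form as in Fact 2, and a constant $c_k\ne0$ such that*
$$\operatorname{sig}(W;p^*E)=c_k\deg p$$
*for every $W$ as in Fact 2 and every continuous $p:W\to\Sigma^k$.*

*Proof.* Lift the holonomy of a hyperbolic metric on $\Sigma$ to $SL_2(\mathbb R)$. This gives a flat symplectic plane bundle $E_0$ whose Euler class $e$ evaluates to $\pm4$ (Milnor, 1958). Its positive and negative subbundles are conjugate line bundles, so $\operatorname{ch}(E_{0,+}-E_{0,-})=\pm2e$.

Let $E$ be the external tensor product of $k$ copies of $E_0$. Up to sign, the class $E_+-E_-$ is multiplicative under tensor products. Its Chern character is therefore $\pm2^k\,e\times\dots\times e$. This class is nonzero and lies entirely in the top degree, so in Fact 2 it pairs only with $[W]$. ∎

### B.3 Proof of Proposition 2

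Suppose that $\varepsilon=1-2\pi4^j\eta>0$. Take $T,X,p$ from Lemma 1 and $E$ from Lemma 2. We write $E$ also for its pullbacks. Put
$$\varphi=F_1+\mathrm iF_2,\qquad B=\{x\in X:\varphi(x)=0\},\qquad X'=\{(x,z)\in X\times\mathbb C:z^2=\varphi(x)\}.$$

Let $\mathrm{pr}:X'\to X$ be the projection. Superscripts $\pm$ on cohomology denote the eigenspaces of the involution $z\mapsto-z$. Let $\mathcal S$ be the rank-one local system on $X\setminus B$ whose monodromy along a loop is $(-1)^w$, where $w$ is the winding number of $\varphi$. Note that $F$ is a submersion wherever $F\ne0$.

**Step 1: short loops kill twisted cohomology.** Let $O\subset O_1\subset X$ be open and let $\eta_1>0$. Assume:

1. $O_1$ contains the closed ball of radius $2\pi\eta_1$ about each point of $O$.
2. $|F|\le\eta_1\sigma_{\min}$ at all points of $Q$ where $|F|\le\sup_O|F|$.

We claim that, for every local system $E'$ on $O_1$, the restriction
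$$H^*(O_1\setminus B;E'\otimes\mathcal S)\to H^*(O\setminus B;E'\otimes\mathcal S)\quad\text{is zero.}\tag{4}$$

For $s\in\mathbb R/2\pi\mathbb Z$, let $u_s=(\cos s,\sin s,0)$ and $R_s=u_se_3^\top-e_3u_s^\top$. On $\{F\ne0\}$ define
$$Y_s=J_F^\top(J_FJ_F^\top)^{-1}R_sF.$$
Its flow satisfies $F\circ\Phi_s^t=e^{tR_s}F$. The flow therefore preserves $|F|$, and its speed is at most $|F|/\sigma_{\min}$.

For $x\in O\setminus B$, write
$$F(x)=|F(x)|(\cos\beta\,e_3+\sin\beta\,u_a),\qquad0<\beta<\pi.$$
Both $\beta$ and $a\in\mathbb R/2\pi\mathbb Z$ depend continuously on $x$. Define
$$H(x,s)=\Phi_{a+s}^{\beta}\,\Phi_a^{-\beta}(x),\qquad0\le s\le2\pi.$$
This moves the output up its meridian to the pole, then down another meridian. The two flow segments have total length less than $2\pi\eta_1$, so they exist and stay in $O_1$.

We have $H(x,0)=H(x,2\pi)=x$ and $\varphi(H(x,s))=e^{\mathrm is}\varphi(x)$. Hence each loop $H(x,\cdot)$ avoids $B$, and $\mathcal S$ has monodromy $-1$ along it.

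The same loop contracts in $O_1$ through $\Phi_{a+s}^t\Phi_a^{-\beta}(x)$, $0\le t\le\beta$. So $E'$ has trivial monodromy along it.

Thus $H$ is a homotopy from the inclusion $O\setminus B\to O_1\setminus B$ to itself, with coefficient transport $-1$. By homotopy invariance, the restriction map equals its own negative. This proves (4).

**Step 2: the cover is a homology manifold.** We first show that
$$\varinjlim_{O\ni x}H^*(O\setminus B;\mathcal S)=0\qquad\text{for every }x\in B.\tag{5}$$

If $F(x)\ne0$, then $\varphi$ is a submersion near $x$. For suitable small $O$, the set $O\setminus B$ is homotopy equivalent to a circle with monodromy $-1$. Its twisted cohomology vanishes.

If $F(x)=0$, apply Fact 1 to $\psi=|F|^2$. Since $|\nabla\psi|\le2K|F|\sigma_{\min}$, we get
$$|F|/\sigma_{\min}\le(2K/c)\,\psi^{1-\alpha}$$
wherever $\psi$ is small and positive. Given a ball $O_1$ about $x$, both assumptions of Step 1 therefore hold for a small enough $\eta_1$ and a small enough ball $O$ about $x$. Now (4) gives (5).

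The set $B$ is analytic with empty interior. If it had dimension $N-1$, it would be a smooth hypersurface near some point. The two adjacent half-balls would contradict (5) in degree zero. Hence $B$ has codimension at least two.

Let $i:X\setminus B\to X$ be the inclusion. The eigensheaf decomposition of the cover is $\mathrm{pr}_*\mathbb R=\mathbb R\oplus i_!\mathcal S$, and (5) says that $i_!\mathcal S\cong Ri_*\mathcal S$. Consequently, for every local system $E'$ on $X$,
$$H^*(\mathrm{pr}^{-1}O;E')^-\cong H^*(O\setminus B;E'\otimes\mathcal S),\tag{6}$$
naturally in the open set $O$.

Removing a point $x\in B$ from $O$ does not change the right side of (6). So the anti-invariant local cohomology at the point above $x$ vanishes. The invariant part is the local cohomology of $X$ at $x$. Off $B$, the map $\mathrm{pr}$ is a local diffeomorphism. Hence $X'$ is a homology $N$-manifold.

Orient $X'$ by $\mathrm{pr}$ away from $B$. This defines an orientation because $B$ has codimension at least two. The involution preserves it.

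**Step 3: the signature doubles.** Let $O_0=\{|T|<\varepsilon\}$. Since $T$ is $4^j$-Lipschitz and $|T|=1$ on $\partial Q$, Step 1 applies with $(O,O_1,\eta_1)=(O_0,X,\eta)$. By (6),
$$H^*(X';E)^-\to H^*(\mathrm{pr}^{-1}O_0;E)^-\quad\text{is zero.}\tag{7}$$

Choose a polynomial $h$ with $|h-T|<\varepsilon/2$ on $Q$. Whitney stratify $X'$ with top stratum $\mathrm{pr}^{-1}(X\setminus B)$. The function $h\circ\mathrm{pr}$ is proper over $(-\varepsilon/2,\varepsilon/2)$. By Sard's theorem, choose $t$ in this interval that is a regular value of $h$, and of $h\circ\mathrm{pr}$ on every stratum. Put
$$V=\{x\in Q:h(x)=t\}\subset O_0,\qquad W=\mathrm{pr}^{-1}(V).$$

The set $V$ is a closed smooth hypersurface, oriented as the boundary of $\{h\le t\}$. It is homologous in $X$ to $\{T=-\varepsilon\}$, so $p|_V$ has degree $\pm1$.

By the isotopy lemma, $W$ is bicollared in $X'$. It is therefore a compact oriented homology $2k$-manifold. Its induced stratification has no strata of codimension one, and $W\to V$ has degree two. Lemma 2 gives
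$$\operatorname{sig}(W;E)=2\operatorname{sig}(V;E)\ne0.\tag{8}$$

**Step 4: the signature does not change.** The two eigenspaces of $H^k(W;E)$ are orthogonal. The invariant one is $H^k(V;E)$ with its form multiplied by two, so it contributes $\operatorname{sig}(V;E)$.

Let $\mathcal H=H^k(W;E)^-$. The hypersurface $W$ divides $X'$ into two closed pieces $X'_1$ and $X'_2$. Let $I_l\subset\mathcal H$ be the image of $H^k(X'_l;E)^-$, for $l=1,2$.

By Poincaré–Lefschetz duality, the orthogonal complement of $I_l$ in $\mathcal H$ is the image of the compactly supported cohomology $H_c^k(X'_l;E)^-$. Thus $I_l^\perp\subset I_l$, and $\dim I_l\ge\frac12\dim\mathcal H$.

By Mayer–Vietoris, a class in $I_1\cap I_2$ extends to an anti-invariant class on $X'$. Since $W\subset\mathrm{pr}^{-1}O_0$, (7) shows that $I_1\cap I_2=0$.

Both subspaces therefore have exactly half the dimension of $\mathcal H$, and $I_1=I_1^\perp$. So $\mathcal H$ has signature zero. It follows that $\operatorname{sig}(W;E)=\operatorname{sig}(V;E)$, contradicting (8). ∎

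### B.4 Proofs of Theorem 1 and Corollary 1

Suppose that (2) holds on the cone with $K$ finite. If there is no such $K$, there is nothing to prove.

Let $b=\max(1,\lfloor m/4\rfloor)$, so that $b\ge m/7$. For $m=3$, let $G$ be the identity. For $m\ge4$, read the first $4b$ coordinates of $\mathbb R^m$ as quaternions and let $G=\operatorname{Im}(q_1\cdots q_b)$.

By (3), $J_GJ_G^\top$ is a scalar matrix. Hence $G\circ f$ satisfies (2) with the same $K$. It is homogeneous of degree $bd$. It is not identically zero on any open subset of the cone, because (1) and (2) make $f$ a submersion wherever $f\ne0$.

Let $N=3^j$ be the least power of three with $N\ge P$. Then $4^j<4P^{\log_34}$. On $[-1,1]^N$ define
$$F(x)=(G\circ f)\Big(\theta_0+\frac{\rho}{2\sqrt P}(x_1,\dots,x_P)\Big).$$
The argument is within $\rho/2$ of $\theta_0$, so it lies in the cone and has norm at most $3/2$. By (1) and (2), Proposition 2 applies with
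$$\eta=\frac{3K}{2bd}\cdot\frac{2\sqrt P}{\rho}.$$
It gives $1\le24\pi KP^\tau/(\rho bd)$. Thus $K\ge\rho dm/(168\pi P^\tau)$. Since $168\pi<530$, Theorem 1 follows.

For the corollary, $t^{-d}f(t\theta)$ converges with its derivatives, as $t\to\infty$, to the top homogeneous part of $f$. Inequality (2) passes to the limit, so we may apply Theorem 1 with $\rho=1$. For the second assertion, use $t^{-d}\big(f(\theta_*+t\theta)-f(\theta_*)\big)$ as $t\downarrow0$. ∎

### B.5 Proof of Theorem 3

Assume (2) on the cone. Let $\Delta$ be its intersection with the unit sphere, and let $g=f/|f|:\Delta\to S^{m-1}$.

If $u\perp f(\theta)$ is a unit vector, then $J_f^\top u\perp\theta$ by (1). Hence
$$|J_g^\top u|=\frac{|J_f^\top u|}{|f|}\ge\frac dK.$$
So $g$ is a submersion. Lifting a path orthogonally to its fibers multiplies length by at most $K/d$.

Suppose that $\pi\nu K/d<\rho$. Put $y=g(\theta_0)$ and $y'=(-1)^\nu y$. For $v\in(S^{m-2})^\nu$, let $\gamma_v$ run back and forth between $y$ and $-y$ along the $\nu$ meridians specified by $v$. This defines a map
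$$\gamma:(S^{m-2})^\nu\to\Omega_{y,y'}S^{m-1}$$
into the space of paths from $y$ to $y'$. Inserting a fixed meridian and its reverse between consecutive pieces identifies $\gamma$ with a Pontryagin product. By Fact 3, it sends the fundamental class to $\pm t^\nu\ne0$.

Each $\gamma_v$ has length $\pi\nu$. Its lift from $\theta_0$ therefore exists, stays in $\Delta$, and depends continuously on $v$. The lift ends in the manifold $g^{-1}(y')$, which has dimension $P-m$.

In normal coordinates at $\theta_0$, the cap $\Delta$ is a convex ball. Deform each lift linearly to the radial segment with the same endpoints, and apply $g$. This shows that $\gamma$ factors, up to homotopy, through $g^{-1}(y')$.

But $\nu(m-2)>P-m$, so that manifold has no homology in degree $\nu(m-2)$. This contradiction proves $K\ge\rho d/(\pi\nu)$. The second inequality follows from $\nu\le3P/m$. ∎

### B.6 Proof of Theorem 4

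Let $q=C_0m$, and first suppose $P>q$. With $\mathcal A$ from Fact 4, define skew-symmetric matrices $M(\xi)$, for $\xi\in\mathbb R^q$, by
$$u^\top M(\xi)y=\langle\xi,\mathcal A(uy^\top-yu^\top)\rangle.$$
Fact 4 gives two properties:

- $\|M(\xi)\|\le2|\xi|$.
- For unit $y$, the map $\xi\mapsto M(\xi)y$ is onto $y^\perp$, with least singular value at least $1$.

Choose $b=\lfloor(P-1)/q\rfloor$ disjoint blocks $\xi_1,\dots,\xi_b\in\mathbb R^q$ of orthonormal coordinates on $\theta_0^\perp$.

If instead $P\le q$, take $b=1$ and a block $\xi_1$ of $m-1$ coordinates, regarded as a vector in $e_1^\perp\subset\mathbb R^m$. Put $M(\xi)=\xi e_1^\top-e_1\xi^\top$. Both properties hold for $y=e_1$, which is the only case needed when $b=1$.

In either case $b\ge P/(2q)$. Set
$$s=\min\Big(d,\frac b{12\rho}\Big),\qquad\omega=\frac s{\sqrt b},\qquad g=e^{M(\omega\xi_b)}\cdots e^{M(\omega\xi_1)}e_1,$$
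and define $f(\theta)=|\theta|^dg(\theta/|\theta|)$. On the unit sphere, the singular values of $J_f$ are $d$ and the $m-1$ singular values of the differential of $g:S^{P-1}\to S^{m-1}$.

For unit $y$, the derivative of $\zeta\mapsto e^{M(\zeta)}y$ in the direction $w$ is
$$e^{M(\zeta)}\int_0^1e^{-tM(\zeta)}M(w)e^{tM(\zeta)}y\,dt.$$
The integral lies in $y^\perp$ and has norm at most $2|w|$. It differs from $M(w)y$ by at most $4|\zeta||w|$.

The later factors in $g$ are orthogonal. So each block contributes at most $4\omega^2I$ to $\partial_\xi g\,\partial_\xi g^\top$ on $g^\perp$. It contributes at least $\frac14\omega^2I$ if $\omega|\xi_l|\le\frac18$.

On the cap of radius $\rho$ we have $\sum_l|\xi_l|^2\le\rho^2$. At most $64\omega^2\rho^2<b/2$ blocks therefore fail the last condition. Hence the singular values of $\partial_\xi g$ lie in $[s/\sqrt8,\,2s]$.

Projection from the cap to $\theta_0^\perp$ has singular values in $[\cos1,1]\subset[\frac12,1]$. So those of $g$ on the cap lie in $[s/6,2s]$. Since $s\le d$, inequality (2) holds on the cone with
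$$K=\frac{12d}{s}\le12\max\Big(1,\frac{24C_0\,\rho dm}{P}\Big).\qquad∎$$
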